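# A short proof of the central limit theorem for the empirical second-order product density of a Brillinger-mixing point process

Claude

*Autonomous unpublished manuscript*

**Abstract** Heinrich and Klein showed that the kernel estimator of the second-order product density of a stationary Brillinger-mixing point process is jointly asymptotically normal at nonzero continuity points, no two of them equal or opposite, provided the reduced cumulant measures satisfy local regularity conditions. We give a short, self-contained proof under the same hypotheses and for the same range of bandwidths. The expansion of cumulants into indecomposable integrals is replaced by the Leibniz rule and an induction based on two norm inequalities. The proof also yields their theorem on the pair correlation function of an isotropic process. For higher-order product densities we obtain asymptotic normality under stronger conditions than those of their preprint, and show by an example that the latter do not suffice.

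**Keywords** Kernel estimator · product density · pair correlation function · Brillinger mixing · cumulant recursion

**Mathematics Subject Classification** 60G55 · 60F05 · 62M30 · 62G20

## 1 Introduction

Goodness-of-fit tests based on the product density or the pair correlation function of a point process require the limit law of the corresponding kernel estimators. For Poisson cluster processes, a central limit theorem (CLT) is due to Heinrich [7]. Jolivet [11] outlined a proof for Brillinger-mixing processes. Heinrich and Klein [8] observed that his argument needs further hypotheses, supplied them, and obtained a multivariate CLT. This is their Theorem 3.3, which we reprove here under the same number. Our references to [8] concern the 2011 preprint.

The proof in [8] follows Leonov and Shiryaev [13] and Jolivet [10]. Moments are expanded into integrals indexed by two nested partitions. A lemma of David and Heinrich [5] identifies the cumulants with the sums of the *indecomposable* integrals, and each of these must then be estimated. Biscio and Lavancier [1] use the same expansion in their work on determinantal processes. Related CLTs hold under other assumptions: Błaszczyszyn et al. [2] require fast decay of correlations, and Florakis et al. [6] treat superpositions of Neyman–Scott processes at shrinking distances.

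We avoid the expansion by using only the product rule

$$
\operatorname{Cum}(XY,Z_I)=\operatorname{Cum}(X,Y,Z_I)+\sum_{A\subseteq I}\operatorname{Cum}(X,Z_A)\operatorname{Cum}(Y,Z_{I\setminus A}), \tag{1}
$$

where $\operatorname{Cum}$ is the joint cumulant and $Z_A=(Z_i)_{i\in A}$. It is applied to one copy of the estimator at a time. Every term of the sum in (1) gains the small $L^1$-norm of the rescaled kernel, so an induction leaves a single integral to be estimated. Neither indecomposability nor any connectivity argument is needed. The variance calculation is shortened by centering the point process first. The only limit theorems used for Theorem 3.3 are the method of moments, the Cramér–Wold device and the continuous mapping theorem.

Identity (1) is a well-known special case of the formula in [13]; the appendix derives it from the Leibniz rule. Replacing a diagram expansion by a recursion with a linear and a quadratic term is an idea familiar from Polchinski [14] and Brydges and Kennedy [4]. The variance formula for a centered quadratic form is classical in time series analysis, see Brillinger [3]. From [8] we keep the reduction to cumulant bounds, the estimate of the one remaining integral, and the covering of annuli in Section 4.

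We now fix the notation. Let $\Psi$ be a simple stationary point process on $\mathbb R^d$ with intensity $\lambda>0$, whose counts in bounded sets have moments of all orders. We write $|B|$ for Lebesgue measure, $b(x,r)$ for a closed ball, $o$ for the origin, and $\omega_d=|b(o,1)|$. Signed measures $M$ are locally finite, with total variation measure $|M|$. The $m$th cumulant of a random variable $X$ is $\Gamma_m(X)$.

The factorial moment measure $\alpha^{(k)}$ is the intensity measure of the $k$-tuples of distinct points of $\Psi$. The factorial cumulant measures $\gamma^{(k)}$ are the symmetric signed measures determined by $\alpha^{(k)}=\sum_\pi\bigotimes_{P\in\pi}\gamma^{(\#P)}$, where $\pi$ runs over the partitions of $\{1,\dots,k\}$. Their reduced versions are defined by

$$
\int\varphi\,d\gamma^{(k)}=\lambda\iint\varphi(x,x+s_1,\dots,x+s_{k-1})\,\gamma^{(k)}_{\rm red}(ds)\,dx,
$$

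and likewise for $\alpha^{(k)}_{\rm red}$. The Lebesgue densities of $\alpha^{(k)}_{\rm red}$ and $\gamma^{(k)}_{\rm red}$, if they exist, are the product density $\varrho^{(k)}$ and the cumulant density $c^{(k)}$. We put $\varrho=\varrho^{(2)}=\lambda+c^{(2)}$. The process is *Brillinger-mixing* if $|\gamma^{(k)}_{\rm red}|$ is a finite measure for every $k\ge2$.

We work mainly with the ordinary cumulant measures $C_j$, given by

$$
C_j(B_1\times\dots\times B_j):=\operatorname{Cum}(\Psi(B_1),\dots,\Psi(B_j))
=\sum_\pi\gamma^{(\#\pi)}\Big(\prod_{P\in\pi}\bigcap_{i\in P}B_i\Big). \tag{2}
$$

The second equality is standard and is also checked in the appendix. It says that each partition $\pi$ of $\{1,\dots,j\}$ contributes a copy of $\gamma^{(\#\pi)}$, placed on the diagonal where coordinates in the same block agree.

Section 2 lists the estimators and conditions. Section 3 proves the main theorem. Sections 4 and 5, on which that proof does not depend, treat the pair correlation function and higher orders.

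## 2 Empirical product densities

The following conditions are those of [8].

**Wbk$(p)$.** The windows $W_n\subset\mathbb R^d$ are increasing, convex and compact, and their inradii tend to infinity. The bandwidths satisfy $b_n\downarrow0$ and $b_n^p|W_n|\to\infty$. The kernel $K:\mathbb R^p\to\mathbb R$ is bounded and even, has integral one, and vanishes outside some ball $b(o,R)$.

**$\gamma(u,\infty)$.** For every $k\ge3$,

$$
|\gamma^{(k)}_{\rm red}|\big(b(u,\varepsilon)\times\mathbb R^{d(k-2)}\big)=O(\varepsilon^d)\qquad(\varepsilon\downarrow0).
$$

**$c(u,v)$.** The densities $c^{(3)}$ and $c^{(4)}$ exist, and for some $\varepsilon>0$ and all choices of signs,

$$
\sup_{s\in b(u,\varepsilon),\,t\in b(v,\varepsilon)}\Big(|c^{(3)}(\pm s,\pm t)|+\int|c^{(4)}(s,w,t+w)|\,dw\Big)<\infty .
$$

**Definition** (see [12, 8]). Under Wbk$(d)$, the estimator of $\lambda\varrho(u)$ and its normalized fluctuation are

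$$
\hat\varrho_n(u)=\frac1{b_n^d|W_n|}\sum_{x,y\in\Psi,\ x\ne y}\mathbf 1_{W_n}(x)\,K\Big(\frac{y-x-u}{b_n}\Big),
\qquad
\Delta_n(\varrho,u)=\sqrt{b_n^d|W_n|}\,\big(\hat\varrho_n(u)-\mathbb E\hat\varrho_n(u)\big).
$$

**Definition.** For isotropic $\Psi$, the pair correlation function $g$ is given by $\varrho(s)=\lambda g(\|s\|)$. Under Wbk$(1)$, the estimator of $\lambda^2g(r)$ and its normalized fluctuation are

$$
\hat g_n(r)=\frac1{b_n|W_n|}\sum_{x,y\in\Psi,\ x\ne y}\frac{\mathbf 1_{W_n}(x)}{d\omega_d\|y-x\|^{d-1}}K\Big(\frac{\|y-x\|-r}{b_n}\Big),
\qquad
\Delta_n(g,r)=\sqrt{b_n|W_n|}\,\big(\hat g_n(r)-\mathbb E\hat g_n(r)\big).
$$

## 3 Central limit theorem for the empirical second-order product density

Throughout this section $\Psi$ is Brillinger-mixing. We study pair sums

$$
S_n=\iint f(x,y)\,\Psi(dx)\Psi(dy),\qquad f(x,y)=\mathbf 1_{W_n}(x)\,h_n(y-x).
$$

The hypotheses of the theorem will be used in the following form, with bounded Borel sets $D_n\not\ni o$ and positive numbers $\delta_n\to0$.

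- **(A)** The functions $h_n$ are uniformly bounded, $h_n=0$ outside $D_n$, and $|D_n|=O(\delta_n)$.
- **(B)** $|c^{(3)}(\pm s,\pm t)|+\int|c^{(4)}(s,w,t+w)|\,dw=O(1)$, uniformly in $s,t\in D_n$.
- **(C)** $|\gamma^{(k)}_{\rm red}|(D_n\times\mathbb R^{d(k-2)})=O(\delta_n)$ for every $k\ge2$.

Put $N_n=\delta_n|W_n|$ and $F(x,y)=f(x,y)+f(y,x)$. By (A), $\|h_n\|_1=O(\delta_n)$. Hence

$$
\sup_x\int|F(x,y)|\,dy=O(\delta_n),\qquad \iint(|f|+|F|)\,dx\,dy=O(N_n). \tag{3}
$$

For a signed measure $M$ on $(\mathbb R^d)^j$, $j\ge1$, let $\|M\|_*$ be the least $c\in[0,\infty]$ such that each of the $j$ marginals of $|M|$ is at most $c$ times Lebesgue measure. Brillinger mixing says that $\|\gamma^{(k)}\|_*<\infty$ for all $k$. By (2),

$$
\|C_j\|_*<\infty\qquad\text{for all }j\ge1. \tag{4}
$$

### 3.1 Asymptotic representation of the variance

**Proposition 3.1.** *Under (A), (B) and the case $k=2$ of (C),*

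$$
\operatorname{Var}S_n=\int fF\,d\alpha^{(2)}+o(N_n).
$$

*Proof.* Put $\xi(dx)=\Psi(dx)-\lambda\,dx$. Then $S_n=Q+L+\text{const}$, where

$$
Q=\iint f\,d\xi\,d\xi,\qquad L=\int\varphi\,d\xi,\qquad\varphi(x)=\lambda\int F(x,y)\,dy .
$$

By (3) and (4), $\operatorname{Var}L\le\|\varphi\|_\infty\|\varphi\|_1\|C_2\|_*=O(\delta_nN_n)$. The mixed moment of four centered variables is their joint cumulant plus the three products of covariances. Therefore

$$
\operatorname{Var}Q=\int f\otimes f\,dC_4+\int f(x,y)F(x',y')\,C_2(dx,dx')\,C_2(dy,dy'). \tag{5}
$$

Since $f(x,x)=0$, formula (2) turns the first integral into

$$
\int fF\,d\gamma^{(2)}+\int F(x,y)F(x,z)\,\gamma^{(3)}(dx,dy,dz)+\int f\otimes f\,d\gamma^{(4)} .
$$

The middle term is $O(\delta_nN_n)$ by (B) and (3). So is the last, because its absolute value is at most

$$
\lambda|W_n|\iiint|h_n(s)h_n(t)\,c^{(4)}(s,w,t+w)|\,dw\,ds\,dt .
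$$

In the second integral of (5), split each $C_2$ into $\gamma^{(2)}$ and $\lambda$ times Lebesgue measure on the diagonal. The two diagonal parts together give $\lambda^2\iint fF\,dx\,dy$. Each other term contains a factor $\gamma^{(2)}$, say in the variables $(y,y')$. The function $F(x',\cdot)$ is bounded and vanishes outside a set of measure at most $2|D_n|\to0$, and $c^{(2)}$ is integrable. Thus

$$
\sup_{x',y}\int|F(x',y')\,c^{(2)}(y'-y)|\,dy'\to0 .
$$

Integrating first over $y'$ and then over $x'$ bounds such a term by $o(1)\iint|f|\,dx\,dy=o(N_n)$.

As $\alpha^{(2)}=\gamma^{(2)}+\lambda^2dx\,dy$, we obtain $\operatorname{Var}Q=\int fF\,d\alpha^{(2)}+o(N_n)$. This is $O(N_n)$ by (A) and the case $k=2$ of (C). The Cauchy–Schwarz inequality now gives $\operatorname{Cov}(Q,L)=o(N_n)$. ∎

### 3.2 Central limit theorem

The next lemma replaces the whole analysis of indecomposable integrals.

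**Lemma 3.2.** *Under (A), for every $m\ge1$,*

$$
\Gamma_m(S_n)=\int f^{\otimes m}\,dC_{2m}+O(N_n). \tag{6}
$$

*If (C) holds as well, then $\Gamma_m(S_n)=O(N_n)$.*

*Proof.* For $j,m\ge0$ with $j+m\ge1$, put

$$
M_{j,m}(B_1\times\dots\times B_j)=\operatorname{Cum}\big(\Psi(B_1),\dots,\Psi(B_j),\underbrace{S_n,\dots,S_n}_{m}\big).
$$

All moments are finite, and writing the cumulant in terms of them shows that $M_{j,m}$ extends to a symmetric signed measure on $(\mathbb R^d)^j$. We have $M_{j,0}=C_j$ and $M_{0,m}=\Gamma_m(S_n)$. A measure $M$ in no variables is a number, and for it we set $\|M\|_*=|M|/|W_n|$.

With $\mathbf x,\mathbf x'$ denoting possibly empty lists of points, define two operations by integrating out $y$ and $z$:

$$
(TM)(d\mathbf x)=\int f(y,z)\,M(d\mathbf x,dy,dz),\qquad
(M\star M')(d\mathbf x,d\mathbf x')=\int f(y,z)\,M(d\mathbf x,dy)\,M'(d\mathbf x',dz).
$$

They satisfy

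$$
\|TM\|_*\le\|h_n\|_\infty\|M\|_*,\qquad \|M\star M'\|_*\le\|h_n\|_1\|M\|_*\|M'\|_* . \tag{7}
$$

The first inequality follows from $|f(y,z)|\le\|h_n\|_\infty\mathbf 1_{W_n}(y)$. For the second, consider the marginal in a coordinate of $\mathbf x$. Integrating $|M'|$ over $\mathbf x'$ leaves at most $\|M'\|_*\,dz$. Integrating $|f|$ over $z$ gives at most $\|h_n\|_1$, and what remains is a marginal of $|M|$. The coordinates of $\mathbf x'$ are handled in the same way. If both lists are empty, use $\iint|f|\,dy\,dz=\|h_n\|_1|W_n|$.

Apply (1) with $X=\Psi(B')$, $Y=\Psi(B'')$ and $Z_I=(\Psi(B_1),\dots,\Psi(B_j),S_n,\dots,S_n)$. This is an identity between signed measures evaluated at $B_1\times\dots\times B_j\times B'\times B''$. Integrate $f$ in the last two variables. Since cumulants are linear in each entry, Fubini's theorem gives

$$
M_{j,m+1}=TM_{j+2,m}+\sum_{A\subseteq\{1,\dots,j\}}\ \sum_{i=0}^m\binom mi\,M_{\#A+1,\,i}\star M_{j-\#A+1,\,m-i}, \tag{8}
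$$

where the first factor carries the coordinates in $A$ and the second carries the others.

We claim that, for all $j$ and $m$,

$$
\|M_{j,m}-T^mC_{j+2m}\|_*=O(\delta_n). \tag{9}
$$

For $m=0$ the difference is zero. Suppose (9) holds up to $m$, for all $j$. Then $\|M_{j,i}\|_*=O(1)$ for all $j$ and all $i\le m$, by (4) and (7). By (7) again, the double sum in (8) has norm $O(\delta_n)$, and so does $T(M_{j+2,m}-T^mC_{j+2+2m})$. Adding the two proves (9) for $m+1$. The case $j=0$ of (9) is (6).

Finally, the integral in (6) is bounded in absolute value by

$$
\|h_n\|_\infty^m\,|C_{2m}|\big(\{x_1\in W_n,\ x_2-x_1\in D_n\}\big).
$$

Insert (2). A partition that puts 1 and 2 in the same block contributes nothing, because $o\notin D_n$. Any other partition, with $k$ blocks say, gives this set the mass $\lambda|W_n|\,|\gamma^{(k)}_{\rm red}|(D_n\times\mathbb R^{d(k-2)})$. By (C) this is $O(N_n)$. ∎

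**Theorem 3.3** (Heinrich and Klein). *Let $\Psi$ be Brillinger-mixing with product density $\varrho$, and assume Wbk$(d)$. Let $u_1,\dots,u_q\in\mathbb R^d\setminus\{o\}$ be continuity points of $\varrho$ with $u_i\ne\pm u_j$ for $i\ne j$. Assume $\gamma(u_i,\infty)$ and $c(u_i,u_j)$ for all $i,j$. Then*

$$
\big(\Delta_n(\varrho,u_i)\big)_{i=1}^q\xrightarrow{\ d\ }\mathcal N\big(0,\operatorname{diag}(\sigma_{11},\dots,\sigma_{qq})\big),\qquad\sigma_{ii}=\lambda\varrho(u_i)\|K\|_2^2 .
$$

*Moreover, $\sum_i\Delta_n(\varrho,u_i)^2/\sigma_{ii}\xrightarrow{\ d\ }\chi^2_q$ whenever this sum is defined, that is, when all $\sigma_{ii}>0$.*

*Proof.* Fix $a\in\mathbb R^q$ and put

$$
h_n(s)=\sum_ia_iK\Big(\frac{s-u_i}{b_n}\Big),\qquad D_n=\bigcup_ib(u_i,Rb_n),\qquad\delta_n=b_n^d .
$$

For large $n$ the $2q$ balls $b(\pm u_i,Rb_n)$ are disjoint and miss $o$. Thus (A) holds, and

$$
Y_n:=\sum_ia_i\Delta_n(\varrho,u_i)=(S_n-\mathbb ES_n)/\sqrt{N_n}.
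$$

Conditions $c(u_i,u_j)$ give (B). Conditions $\gamma(u_i,\infty)$ give (C) for $k\ge3$. The case $k=2$ holds because $c^{(2)}=\varrho-\lambda$ is bounded near each $u_i$.

By the disjointness of the balls, $fF=f^2$ and $h_n^2$ has no cross terms. Proposition 3.1 therefore yields

$$
\operatorname{Var}Y_n=\lambda\sum_ia_i^2\int K(s)^2\varrho(u_i+b_ns)\,ds+o(1)\longrightarrow\sum_ia_i^2\sigma_{ii}.
$$

By Lemma 3.2, $\Gamma_m(Y_n)=O(N_n^{1-m/2})\to0$ for $m\ge3$. Hence all moments of $Y_n$ converge to those of $\mathcal N(0,\sum_ia_i^2\sigma_{ii})$, and $Y_n$ converges to this law. The Cramér–Wold device gives the first assertion, and the continuous mapping theorem gives the second. ∎

**Remark 3.4.** If $b_n^d|W_n|\ge|W_n|^\eta$ for some $\eta>0$ and all large $n$, then Conditions $\gamma(u_i,\infty)$ can be omitted. They were not used for the variance. Without them, (4), (6) and (7) still give $\Gamma_m(S_n)=O(|W_n|)$, so $\Gamma_m(Y_n)\to0$ for $m>2/\eta$. By Janson's theorem [9], a sequence of random variables has a normal limit if its means and variances converge and all its cumulants of sufficiently high order tend to zero. In particular, the bandwidth assumption in [8, Remark 3.4] suffices without the truncated Condition $\gamma$ imposed there.

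## 4 Central limit theorem for the empirical pair correlation function

The same two estimates give [8, Theorem 4.1].

**Theorem 4.1** (Heinrich and Klein). *Let $\Psi$ be isotropic and Brillinger-mixing with pair correlation function $g$, and assume Wbk$(1)$. Let $r_1,\dots,r_q>0$ be distinct continuity points of $g$. Assume $\gamma(u,\infty)$ and $c(u,v)$ for all $u,v\in U=\bigcup_i\partial b(o,r_i)$. Then the conclusions of Theorem 3.3 hold for $(\Delta_n(g,r_i))_{i=1}^q$, with*

$$
\sigma_{ii}=\frac{2\lambda^2g(r_i)\|K\|_2^2}{d\omega_dr_i^{d-1}} .
$$

*Proof.* Take $\delta_n=b_n$, let $D_n$ be the closed $Rb_n$-neighborhood of $U$, and put

$$
h_n(s)=\frac1{d\omega_d\|s\|^{d-1}}\sum_ia_iK\Big(\frac{\|s\|-r_i}{b_n}\Big),\qquad h_n(o)=0.
$$

Property (A) is clear, and (B) follows from the compactness of $U\times U$. For (C), cover $D_n$ by $O(b_n^{1-d})$ balls of radius $(R+1)b_n$ centered in $U$. By isotropy, $|\gamma^{(k)}_{\rm red}|(b(u,\varepsilon)\times\mathbb R^{d(k-2)})$ depends on $u$ only through $\|u\|$. So for $k\ge3$ each ball contributes $O(b_n^d)$, uniformly. For $k=2$ the same holds because $g$ is bounded near each $r_i$.

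Since $h_n$ is even,

$$
\int fF\,d\alpha^{(2)}=\lambda^2\int h_n(s)^2\big(|W_n|+|W_n\cap(W_n-s)|\big)\,g(\|s\|)\,ds .
$$

If $b(x_0,\rho)\subset W_n$ and $\theta=\|s\|/\rho<1$, convexity gives $(1-\theta)W_n+\theta x_0\subset W_n\cap(W_n-s)$. Hence $|W_n\cap(W_n-s)|/|W_n|\to1$ uniformly for bounded $s$. In polar coordinates the integral is therefore $N_n(\sum_ia_i^2\sigma_{ii}+o(1))$. We conclude from Proposition 3.1 and Lemma 3.2 as before. ∎

## 5 Central limit theorem for empirical higher-order product densities

The recursion extends to orders $\ell\ge3$. Here we impose stronger conditions on the cumulant measures than [8, Theorem 5.3] does. Example 5.2 shows that the statement printed there fails, even for a single argument.

Assume Wbk$(d(\ell-1))$ and put $N_n=b_n^{d(\ell-1)}|W_n|$. Fix arguments $u_i=(u_{i1},\dots,u_{i,\ell-1})$, $i=1,\dots,q$, such that each set $V_i=\{o,u_{i1},\dots,u_{i,\ell-1}\}$ has $\ell$ elements. Put

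$$
f_i(y_1,\dots,y_\ell)=\mathbf 1_{W_n}(y_1)\,K\Big(\frac{(y_2-y_1,\dots,y_\ell-y_1)-u_i}{b_n}\Big).
$$

For large $n$, $f_i$ vanishes whenever two arguments agree. The estimator of $\lambda\varrho^{(\ell)}(u_i)$ is then $N_n^{-1}\int f_i\,d\Psi^{\otimes\ell}$. Let $\Delta_n(\varrho^{(\ell)},u_i)$ be this estimator, centered and multiplied by $\sqrt{N_n}$. For $a\in\mathbb R^q$, put $f=\sum_ia_if_i$ and $S_n=\int f\,d\Psi^{\otimes\ell}$. We use two conditions.

**$\gamma^*$.** For every $i$, all distinct $v_1,\dots,v_r\in V_i$ with $r\ge2$, and all $k\ge r$,

$$
|\gamma^{(k)}_{\rm red}|\Big(\prod_{p=2}^rb(v_p-v_1,\varepsilon)\times\mathbb R^{d(k-r)}\Big)=O(\varepsilon^{d(r-1)})\qquad(\varepsilon\downarrow0).
$$

**$c^*$.** The densities $c^{(2)},\dots,c^{(2\ell)}$ exist and are bounded, and for $1\le r<k\le2\ell$,

$$
\sup_x\int|c^{(k)}(x_1+z,\dots,x_r+z,x_{r+1},\dots,x_{k-1})|\,dz<\infty .
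$$

**Theorem 5.1.** *In this setting, let $\Psi$ be Brillinger-mixing and assume $\gamma^*$.*

*(i) For every $m\ge1$, $\Gamma_m(S_n)=O(N_n)$.*

*(ii) Suppose also that $c^*$ holds, that $\varrho^{(\ell)}$ is continuous at each $u_i$, and that no two of $V_1,\dots,V_q$ are translates of each other. Then the conclusions of Theorem 3.3 hold for $(\Delta_n(\varrho^{(\ell)},u_i))_{i=1}^q$, with $\sigma_{ii}=\lambda\varrho^{(\ell)}(u_i)\|K\|_2^2$.*

*Proof.* (i) Define $M_{j,m}$ as before. By the $\ell$-fold product rule (12) of the appendix, $M_{j,m+1}$ is a sum of a fixed number of terms

$$
\int f(y)\prod_{P\in\pi}M_{\#A_P+\#P,\,m_P}(dx_{A_P},dy_P),\qquad m_P\le m. \tag{10}
$$

Here $y$ is integrated out, $\pi$ is a partition of $\{1,\dots,\ell\}$, and the possibly empty sets $A_P$ are disjoint with union $\{1,\dots,j\}$.

Call $\prod_{p=1}^rb(x+v_p,(R+1)b_n)$ an *$r$-cell* if $x\in\mathbb R^d$ and $v_1,\dots,v_r$ are distinct elements of one $V_i$. We claim that, uniformly over $r$-cells $E$ with $1\le r\le j$,

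$$
|M_{j,m}|(E\times\mathbb R^{d(j-r)})=O(b_n^{dr}). \tag{11}
$$

For $m=0$ this follows from (4) if $r=1$. If $r\ge2$ it follows from (2) and $\gamma^*$, since the balls of a cell are disjoint for large $n$.

In the induction step, the $r$ restricted coordinates are distributed among the factors in (10). A factor that receives $r'\ge1$ of them has mass $O(b_n^{dr'})$. Once the variables of one such factor are fixed, $f$ confines every $y_p$ to a ball of fixed radius. This ball is covered by $O(b_n^{-d})$ 1-cells, so each factor that receives no restricted coordinate integrates to $O(1)$. Multiplying these bounds proves (11).

Now take $j=0$ in (10). Since $W_n$ is convex with inradius tending to infinity, it can be covered by $O(|W_n|b_n^{-d})$ balls of radius $b_n$. So $\{f\ne0\}$ can be covered by $O(|W_n|b_n^{-d})$ $\ell$-cells. By (11) each contributes $O(b_n^{d\ell})$, which proves (i).

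(ii) It remains to find the variance. Sort the pairs of $\ell$-tuples in $S_n^2$ by their number $k$ of distinct points.

For $k=2\ell$, subtract $(\mathbb ES_n)^2$. The density of $\alpha^{(2\ell)}-\alpha^{(\ell)}\otimes\alpha^{(\ell)}$ is a sum of products of cumulant densities, each with a factor that involves both tuples. By $c^*$, its absolute value has a bounded integral over the translations of the second tuple. The contribution is thus $O(b_n^{2d(\ell-1)}|W_n|)=o(N_n)$.

For $\ell<k<2\ell$, the tuples overlap. The first point then confines the others to within $O(b_n)$ of finitely many positions. Since $\alpha^{(k)}$ has a bounded density, the contribution is $O(b_n^{d(k-1)}|W_n|)=o(N_n)$.

For $k=\ell$, one tuple is a permutation of the other. The $V_i$ are not translates of each other, and a finite nonempty set is not a nontrivial translate of itself. So for large $n$ only the identity permutation contributes, and it gives $\sum_ia_i^2\int f_i^2\,d\alpha^{(\ell)}=N_n(\sum_ia_i^2\sigma_{ii}+o(1))$. ∎

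**Example 5.2.** Let $d=1$, $\ell=3$, $q=1$, $a_1=1$, $u_1=(10,30)$ and $K=\mathbf 1_{[-1/2,1/2]^2}$. Let $\Psi$ be the Poisson cluster process with parent intensity one and typical cluster

$$
\{0,\ 30+X,\ 30+XY\},
$$

where $X$ and $Y$ are independent and uniform on $[-1,1]$ and $[1,2]$, respectively. Then $\lambda=3$, and $\gamma^{(k)}\ge0$ is the intensity measure of the $k$-tuples of distinct points within one cluster. The process is Brillinger-mixing, and $c^{(2)}$ and $c^{(3)}$ exist.

For $\ell=3$, Conditions $\gamma$ and $c_\ell$ of [8] bound only cumulant measures of order at least four, and these vanish. No distance within a cluster is near 10 or 20, and $X$ and $XY$ have constant densities near zero. Hence $\varrho^{(3)}$ is constant near $u_1$, and all hypotheses of [8, Theorem 5.3] hold. The same observations give $\gamma^*$, since here the marginals of $\gamma^{(3)}_{\rm red}$ equal $\gamma^{(2)}_{\rm red}$.

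All terms in the above decomposition of $\operatorname{Var}S_n$ are now nonnegative. Identical triples contribute $\sigma_{11}N_n$ for large $n$. Pairs $(x,y,z),(x,y,z')$ in which $\{x,z,z'\}$ is a cluster contribute at least

$$
|W_n|\,\mathbb P(|X|\le b_n/4)\,\lambda b_n=\tfrac34N_n .
$$

Thus $\liminf_n\operatorname{Var}\Delta_n(\varrho^{(3)},u_1)\ge\sigma_{11}+\frac34$. By Theorem 5.1(i) the fourth moments of $\Delta_n(\varrho^{(3)},u_1)$ are bounded. Convergence in law to $\mathcal N(0,\sigma_{11})$ would therefore force the variances to converge to $\sigma_{11}$, which is impossible.

## Appendix: Two identities for cumulants

*Proof of (1).* Let all variables have moments of every order. Both sides of (1) are polynomials in mixed moments, so by truncation we may assume that the variables are bounded. Let the subscript $t$ refer to the probability measure proportional to $\exp(\sum_{i\in I}t_iZ_i)\,d\mathbb P$, and put $\partial_A=\prod_{i\in A}\partial/\partial t_i$. Cumulants are derivatives of the logarithm of the moment generating function. Hence, for $r\ge1$,

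$$
\partial_A\operatorname{Cum}_t(X_1,\dots,X_r)\big|_{t=0}=\operatorname{Cum}(X_1,\dots,X_r,Z_A).
$$

Now apply $\partial_I$ at $t=0$ to

$$
\mathbb E_t(XY)=\operatorname{Cov}_t(X,Y)+\mathbb E_tX\,\mathbb E_tY
$$

and use the Leibniz rule. ∎

The version needed in Section 5 follows in the same way from $\mathbb E_t(X_1\cdots X_\ell)=\sum_\pi\prod_{P\in\pi}\operatorname{Cum}_t(X_P)$:

$$
\operatorname{Cum}(X_1\cdots X_\ell,Z_I)=\sum_\pi\sum_{(A_P)}\prod_{P\in\pi}\operatorname{Cum}(X_P,Z_{A_P}). \tag{12}
$$

The inner sum runs over all ways of distributing the elements of $I$ among the blocks of $\pi$.

*Proof of (2).* Put $v=\exp(\sum_it_i\mathbf 1_{B_i})-1$, so that $\exp(\sum_it_i\Psi(B_i))=\prod_{x\in\Psi}(1+v(x))$. By the definitions of $\alpha^{(k)}$ and $\gamma^{(k)}$, as formal power series in $t$,

$$
\log\mathbb E\exp\Big(\sum_it_i\Psi(B_i)\Big)
=\log\Big(1+\sum_{k\ge1}\frac1{k!}\int v^{\otimes k}d\alpha^{(k)}\Big)
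=\sum_{k\ge1}\frac1{k!}\int v^{\otimes k}d\gamma^{(k)} .
$$

Comparing the coefficients of $t_1\cdots t_j$ gives (2). ∎
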